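# Growing Local and Collapsible Sets in Restricted DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the sets with local relationships in a directed acyclic graph can be enlarged or reduced one node at a time. We show that this is always possible, that is, these sets form a convex geometry, exactly when the graph has no active cycle. We then answer the same question for the sets onto which a Bayesian network can be collapsed. Here one more family of induced subgraphs must be excluded, which we call active fans. The results are applied to exact conditional simulation in discrete and copula-based Bayesian networks.

## 1 Introduction

A Bayesian network (BN) describes a joint distribution by a directed acyclic graph (DAG). Computations in such a model often add or eliminate one variable at a time. It is therefore useful to know when all the intermediate sets of variables can be chosen to be well behaved.

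Derumigny, Horsman and Kurowicka [5] study DAGs without active cycles and introduce *sets with local relationships*, which we call *local sets*. Two non-adjacent nodes of a local set cannot be joined outside the set by a trail without converging connections. Their application to pair-copula Bayesian networks (PCBNs) needs chains of local sets that grow by one node at each step. They also observe that deleting a node can destroy locality. This suggests the following question.

> In which DAGs can any two nested local sets be joined by a chain of local sets, one node at a time?

A family of sets with this property that is closed under intersection is a *convex geometry* [7]. We answer the question for local sets and for two smaller families with a probabilistic meaning.

| Family of sets | It is a convex geometry if and only if | Result |
|---|---|---|
| Local sets | there is no active cycle | Theorem 3.1 |
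| Collapsible sets, whose margin is always a BN on the induced subgraph | there is no active cycle and no active fan | Theorem 4.1 |
| Closed sets, whose margin is the induced PCBN | every initial segment of every parental order is closed | Theorem 5.1 |

For undirected graphs, Farber and Jamison [8] proved that the sets closed under chordless paths form a convex geometry exactly when the graph is chordal. Madigan and Mosurski [11] use successive deletions to find smallest collapsible sets in decomposable models. A chordal graph has an acyclic orientation in which the parents of every node are pairwise adjacent. Such an orientation has neither active cycles nor active fans, so Theorems 3.1 and 4.1 both contain the chordal case. Other convexities on directed graphs are studied in [1, 2].

Collapsibility of DAGs and its relation to the removal of variables were studied by Xie and Geng [15]. Heng, Sun and Guo [9] characterize collapsible sets as *d-convex* sets, show that they are closed under intersection, and compute their hulls by absorbing minimal separators. To our knowledge, the DAGs in which these sets can always be reached one node at a time have not been determined before.

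The closest work on PCBNs is [6]. There, parental orders that avoid integration are built one parent at a time, for DAGs that have neither active cycles nor interfering v-structures. Theorems 3.1 and 4.1 concern strictly larger classes and include converses. For the class of [6], we add a description of all closed sets and a method for simulating conditionally on them.

Section 2 contains the definitions. Local sets are treated in Section 3, collapsible sets in Section 4, and PCBNs in Section 5.

## 2 Directed graphs and convex geometries

Let $G=(V,E)$ be a finite DAG. Its nodes are labelled by positive integers so that $w\to v$ implies $w<v$. We write $pa(v)$ and $ch(v)$ for the parents and children of $v$, and $G[K]$ for the subgraph induced by $K$. We also put $K+u=K\cup\{u\}$ and $K_{<v}=\{w\in K:w<v\}$. A set is **ancestral** if it contains the parents of all its nodes.

A **walk** is a sequence of nodes in which consecutive nodes are adjacent. A **trail** is a walk with distinct nodes, and a **chord** of a trail is an arc between two non-consecutive nodes. An interior occurrence of a node $c$ on a walk is **converging** if it has the form $\to c\leftarrow$. A **trek** is a walk with no converging connection. Thus a trek has the form
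$$x_0\leftarrow\cdots\leftarrow x_m\to\cdots\to x_n,\qquad 0\le m\le n. \tag{1}$$

The next two definitions are taken from [5].

**Definition 2.1 (Active cycle).** An **active cycle** is a chordless cycle of the skeleton of $G$ with at least four nodes and exactly one converging connection.

**Definition 2.2 (Local set).** A set $K$ is **local** if any two distinct nodes of $K$ that are joined by a trek with interior outside $K$ are adjacent.

Only trails are used in [5]. Part (i) of the following lemma, a version of [5, Lemma 4.3], shows that allowing walks makes no difference.

**Lemma 2.1.**

(i) The nodes of a trek between distinct nodes include those of a chordless trail that is a trek with the same ends.

(ii) A set $K$ is local if and only if it contains every chordless trek whose ends lie in $K$.

*Proof.* (i) Let (1) be a shortest trek with the given ends that uses only the given nodes. If $x_i=x_j$ with $i<j$, acyclicity gives $i<m<j$. Deleting the part between them leaves a shorter trek.

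Now consider a chord between $x_i$ and $x_j$. If $i<m<j$, it gives a shorter trek whatever its direction. Otherwise it bypasses a directed path and has the same direction as that path. This again gives a shorter trek.

(ii) If a chordless trek with ends in $K$ leaves $K$, it contains a trek between non-adjacent nodes of $K$ with interior outside $K$. The converse follows from (i). ∎

Consequently, ancestral sets, singletons and intersections of local sets are local. Moreover, if $L$ is local in $G$, then a subset of $L$ is local in $G[L]$ if and only if it is local in $G$.

**Definition 2.3 (Convex geometry).** A family of subsets of $V$ is a **convex geometry** if it contains $\emptyset$ and $V$, is closed under intersection, and for every member $K\ne V$ there is $u\notin K$ such that $K+u$ is a member.

This is equivalent to the usual definition by the anti-exchange law [7]. Any two members $K\subseteq L$ are joined by a chain of members with one-node steps: grow $K$ to $V$ and intersect the chain with $L$.

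It follows that the smallest member containing a set $S$ can be found greedily. Start from $V$ and delete nodes outside $S$ one at a time, always staying in the family, until no deletion is possible. The choices made do not affect the result.

## 3 Growing sets with local relationships

All our constructions reduce the problem of enlarging a set to the same problem inside one parent set.

**Definition 3.1 (Pivot and successor).** If $K$ is not ancestral, its **pivot** is the largest node of $K$ that has a parent outside $K$. For $K\ne V$, the **successor** $\sigma_G(K)$ is the node $u\notin K$ that maximizes
$$\sum_{c\in ch(u)\cap K}2^c,$$
with ties resolved in favour of the smallest node.

This rule is in the spirit of lexicographic breadth-first search [12]. If $K$ is ancestral, all the sums vanish and $K+\sigma_G(K)$ is again ancestral.

**Lemma 3.1.** Let $K$ be a local set with pivot $s$. Let $D=K\cap pa(s)$ and $u\in pa(s)\setminus K$.

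(i) If a trek from $k\in K$ to $u$ has its interior outside $K$, then $k\in D+s$. In particular, all neighbours of $u$ in $K$ lie in $D+s$.

(ii) If $D+u$ is local, then $K+u$ is local.

(iii) $\sigma_G(K)=\sigma_{G[pa(s)]}(D)$.

*Proof.* (i) Let $k\neq s$. Appending $u\to s$ gives a trek from $k$ to $s$ with interior outside $K$, so $k$ and $s$ are adjacent. Suppose that $s\to k$. Then $k>s$, so all parents of $k$ lie in $K$. The trek therefore begins with an arc out of $k$, and is directed from $k$ to $s$. This is impossible, so $k\in D$.

(ii) Consider a trek between distinct nodes of $K+u$ with interior outside $K+u$. If both ends lie in $K$, they are adjacent. Otherwise its ends are $u$ and, by (i), a node $k\in D+s$. If $k=s$, the ends are adjacent by the choice of $u$. If $k\in D$, they are adjacent because $D+u$ is local.

(iii) No node outside $K$ has a child in $K$ larger than $s$. Hence all maximizers lie in $pa(s)$. By (i), the sum for a node $w\in pa(s)\setminus K$ equals $2^s+\sum_{c\in ch(w)\cap D}2^c$. ∎

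**Theorem 3.1.** For a DAG $G$, the following are equivalent.

(i) $G$ has no active cycle.

(ii) Every parent set is local.

(iii) The local sets form a convex geometry.

(iv) Every node is the first node of an ordering of $V$ whose initial segments are all local.

When these conditions hold, $K+\sigma_G(K)$ is local for every local set $K\ne V$.

*Proof.* **(i) ⇒ (ii):** Suppose that $pa(v)$ is not local. By Lemma 2.1, two non-adjacent parents of $v$ are joined by a chordless trek with interior outside $pa(v)$. All its nodes are smaller than $v$, so no interior node is adjacent to $v$. Together with $v$, this trek forms an active cycle.

**(ii) ⇒ (i):** If an active cycle converges at $v$, the rest of the cycle shows that $pa(v)$ is not local.

**(i) ⇒ (iii):** We prove the last assertion of the theorem by induction on $|V|$. It is clear when $K$ is ancestral. Otherwise, let $s$ be the pivot, $D=K\cap pa(s)$ and $u=\sigma_G(K)$.

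The smaller graph $G[pa(s)]$ has no active cycle, and $D\neq pa(s)$ is local in it. By Lemma 3.1(iii) and induction, $D+u$ is local in $G[pa(s)]$. Since $pa(s)$ is local, $D+u$ is local in $G$. Lemma 3.1(ii) now applies.

**(iii) ⇒ (iv):** Singletons are local and can be grown to $V$.

**(iv) ⇒ (i):** Suppose that an active cycle converges at $v$, and take any ordering that starts with $v$. Let $x$ be the last node of the cycle in this ordering. Its two neighbours on the cycle are non-adjacent and, as $x\neq v$, form a trek through $x$. The nodes preceding $x$ therefore do not form a local set. ∎

**Remark 3.1.** In a chordal graph, each non-simplicial node lies on a chordless path between two simplicial nodes [8]. The analogous statement is false here. Consider
$$x\to t\leftarrow u\to t'\leftarrow x',\qquad pa(s)=\{t,u,t'\}.$$
This DAG has no active cycle. The nodes whose deletion leaves a local set are $x$, $x'$ and $s$, and $u$ lies on no chordless trek between two of them.

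We will also need the following form of [5, Theorem 4.1]. It has a short proof from Theorem 3.1.

**Lemma 3.2.** Let $G$ have no active cycle. Suppose that $c\to x$, and that $c\leftarrow t_1\cdots t_n\to x$ is a trek with $n\ge1$ whose interior avoids $c$ and $x$. Then there is a directed path
$$h\to x_1\to\cdots\to x_k=x,\qquad k\geq 1,$$
with $h\in pa(c)$, all $x_j\in ch(c)$, and all nodes other than $x$ among $t_1,\dots,t_n$.

*Proof.* We use induction on $n$. Let $i$ be the first index with $t_i\in pa(x)$. Since $pa(x)$ is local and contains $c$, the nodes $c$ and $t_i$ are adjacent. If $t_i\to c$, the path $t_i\to x$ suffices.

Otherwise $c\to t_i$ and $i\ge2$. By acyclicity, the part of the trek from $c$ to $t_i$ ends with an arc into $t_i$. Apply the induction hypothesis to this part and append $t_i\to x$. ∎

## 4 Growing collapsible sets

We now consider trails that may have converging connections. We write $\mathrm{dsep}(A,B\mid Z)$ when $Z$ d-separates $A$ and $B$, and use two standard descriptions of this relation.

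- A walk is **open** given $Z$ if its converging nodes lie in $Z$ and its other interior nodes lie outside $Z$. Then $\mathrm{dsep}(A,B\mid Z)$ holds if and only if no open walk joins $A$ and $B$ [13].
- The **moral graph** of a DAG is obtained by joining parents of a common child and forgetting directions. Then $\mathrm{dsep}(A,B\mid Z)$ holds if and only if $Z$ separates $A$ and $B$ in the moral graph of the smallest ancestral set containing $A\cup B\cup Z$ [10].

All distributions have a positive density $f$ with respect to a product measure. Marginal and conditional densities are denoted by $f_K$ and $f_{v|K}$, and we put
$$\pi_K=\prod_{v\in K}f_{v|K\cap pa(v)}.$$

A distribution is **Markov** for $G$ if $f=\pi_V$. Equivalently, each variable is independent of the earlier ones given its parents. In that case d-separation implies conditional independence [10]. Every DAG also has a **faithful** Gaussian Markov distribution, for which conditional independence implies d-separation [14].

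**Definition 4.1 (Collapsible set).** A set $K$ is **collapsible** if $f_K=\pi_K$ for every distribution that is Markov for $G$. In other words, the margin on $K$ is always Markov for $G[K]$.

A **witness** against $K$ is a walk between non-adjacent nodes $a<b$ of $K$ whose converging nodes lie in $K\cap pa(b)$ and whose other interior nodes lie outside $K$. The next lemma is essentially contained in [9]. We prove it in the form that we need.

**Lemma 4.1.**

(i) A set $K$ is collapsible if and only if
$$\mathrm{dsep}\big(b,\ K_{<b}\setminus pa(b)\ \big|\ K\cap pa(b)\big)\quad\text{for all }b\in K. \tag{2}$$
This holds if and only if there is no witness against $K$.

(ii) Intersections of collapsible sets are collapsible.

*Proof.* (i) Condition (2) gives $f_K=\pi_K$ by the chain rule. The converse follows by taking a faithful distribution.

A witness violates (2). If (2) fails at $b$, take a shortest open walk from $K_{<b}\setminus pa(b)$ to $b$. Each of its nodes is, or is an ancestor of, an end or a converging node, and so is at most $b$. By minimality, its interior avoids $b$ and $K_{<b}\setminus pa(b)$. Hence it is a witness.

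(ii) Let $K_1,K_2$ be collapsible, and suppose that a witness against $K_1\cap K_2$ joins $a$ and $b$. Let $A$ be the smallest ancestral set containing $a$ and $b$, and let $M$ be the moral graph of $G[A]$. The witness lies in $A$. Skipping its converging nodes and then shortening gives a chordless path in $M$ from $a$ to $b$ with interior outside $K_1\cap K_2$.

The nodes $a,b$ have no common child in $A$, so this path has an interior node, say outside $K_1$. It therefore has a segment with interior outside $K_1$ whose ends $x,y\in K_1$ are non-adjacent in $M$. By the moral graph criterion, $(K_1\cap A)\setminus\{x,y\}$ d-separates $x$ and $y$ in $G[K_1]$ but not in $G$. A faithful distribution then contradicts the collapsibility of $K_1$. ∎

By (i), collapsible sets are local, and singletons and ancestral sets are collapsible. If $L$ is collapsible, a subset of $L$ is collapsible in $G[L]$ if and only if it is collapsible in $G$. One direction follows from the definition. For the other, note that a witness in $G[L]$ is a witness in $G$.

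The following lemma is the counterpart of Lemma 3.1.

**Lemma 4.2.** Let $K$ be a collapsible set with pivot $s$. Let $D=K\cap pa(s)$ and $u\in pa(s)\setminus K$.

(i) All neighbours of $u$ in $K$ lie in $D+s$, and no child of $u$ in $D$ has a parent in $K\setminus D$.

(ii) $f_{u|K}=f_{u|D+s}$ for every Markov distribution.

(iii) If $D$ is collapsible, then $K+u$ is collapsible if and only if $D+u$ is.

*Proof.* Put $R=K_{<s}\setminus D$. By (2), we have $\mathrm{dsep}(s,R\mid D)$. An open walk from $R$ to $u$ would remain open after appending $u\to s$. Therefore
$$\mathrm{dsep}(\{u,s\},R\mid D). \tag{3}$$

(i) The first statement is Lemma 3.1(i). If $u\to d\leftarrow p$ with $d\in D$ and $p\in K\setminus D$, then $p\in R$, which contradicts (3).

(ii) The nodes of $K$ larger than $s$ have all their parents in $K$. They contribute the same factors $f_{v|pa(v)}$ to $f_{K+u}$ and to $f_K$. Hence $f_{u|K}=f_{u|R\cup D\cup\{s\}}$, which equals $f_{u|D+s}$ by (3).

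(iii) Passing from $\pi_K$ to $\pi_{K+u}$ adds a factor for $u$ and changes only the factors of the children of $u$. So the two statements in (i) alone imply
$$\frac{\pi_{K+u}}{\pi_K}=\frac{\pi_{D+u}}{\pi_D}\cdot\frac{f_{s|D+u}}{f_{s|D}}. \tag{4}$$
On the other hand, (ii) gives
$$\frac{f_{K+u}}{f_K}=f_{u|D+s}=\frac{f_{D+u}}{f_D}\cdot\frac{f_{s|D+u}}{f_{s|D}}.$$
As $f_K=\pi_K$ and $f_D=\pi_D$, we have $f_{K+u}=\pi_{K+u}$ if and only if $f_{D+u}=\pi_{D+u}$. ∎

Conditioning on a node makes its parents dependent. This produces a second obstruction, besides active cycles.

**Definition 4.2 (Active fan).** An **active fan** consists of a chordless trail
$$y\to\cdots\to v\leftarrow\cdots\leftarrow z$$
with at least four nodes and exactly one converging connection, together with a node $c$ such that $y$ and $z$ are parents of $c$ and all other nodes of the trail are children of $c$.

The smallest active fan has five nodes:
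$$y\to x\to v\leftarrow z,\qquad pa(c)=\{y,z\},\qquad ch(c)=\{x,v\}. \tag{5}$$

For a node $c$, let $G^c$ be the DAG obtained from $G[pa(c)\cup ch(c)]$ by adding all missing arcs $p\to q$ with $p<q$ in $pa(c)$.

**Lemma 4.3.** If $G$ has no active cycle and no active fan, then no $G^c$ has an active cycle.

*Proof.* An active cycle of $G^c$ must use an added arc $y\to z$, since otherwise it would be active in $G$. It contains no third node of $pa(c)$, because this set is complete in $G^c$. Its other nodes are therefore children of $c$, and are larger than $y$ and $z$.

Deleting the arc $y\to z$ leaves a chordless trail of $G$ with at least four nodes. Its end arcs point away from $y$ and $z$, so the unique converging connection of the cycle lies in its interior. Together with $c$, this trail is an active fan. ∎

**Theorem 4.1.** For a DAG $G$, the following are equivalent.

(i) $G$ has no active cycle and no active fan.

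(ii) Every parent set is collapsible.

(iii) The collapsible sets form a convex geometry.

(iv) Every node is the first node of an ordering of $V$ whose initial segments are all collapsible.

When these conditions hold, $K+\sigma_G(K)$ is collapsible for every collapsible set $K\ne V$.

*Proof.* **(i) ⇒ (ii):** Suppose that $P=pa(v)$ is not collapsible. Choose a witness against $P$, from $a$ to $b$, with as few converging connections as possible. List them in order as $c_1,\dots,c_r$, and put $c_0=a$ and $c_{r+1}=b$.

These nodes are distinct. Indeed, $a,b\notin pa(b)$, and the part between two occurrences of a converging node could be deleted. Consecutive nodes of the list are joined by treks with interior outside $P$. They are therefore adjacent, since $P$ is local by Theorem 3.1. In particular, $r\geq1$.

Let $c=c_i$ be the smallest of $c_1,\dots,c_r$, and put $x=c_{i-1}$ and $y=c_{i+1}$. Then $c<y$, so $c\to y$. The trek between $c$ and $y$ has an arc into $c$. By acyclicity, it has a nonempty interior and also an arc into $y$. Lemma 3.2 gives a path
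$$h\to y_1\to\cdots\to y_k=y \tag{6}$$
with $h\in pa(c)$, all $y_j\in ch(c)$, and all nodes except $y$ outside $P$.

The graph $G^c$ contains $v$, $x$ and the path (6). By Lemma 4.3 it has no active cycle. Hence the parents of $v$ in $G^c$, which are the nodes of $P$ that belong to $G^c$, form a local set of $G^c$. There are two cases.

*Case 1: $x\to c$.* Then $x<c$, so $x=a$ by the choice of $c$. The distinct nodes $a$ and $h$ are adjacent in $G^c$. The arc between them, followed by (6), is a trek of $G^c$ from $a$ to $y$ with interior outside $P$. So $a$ and $y$ are adjacent in $G^c$.

Since $a<c<y$, this means that $a\to y$ in $G$. In particular $y\ne b$. Replacing the part of the witness from $a$ to $y$ by this arc gives a witness with fewer converging connections, a contradiction.

*Case 2: $c\to x$.* As above, there is a directed path from some $h'\in pa(c)$ to $x$ through children of $c$, with all nodes except $x$ outside $P$. The nodes $h$ and $h'$ are equal or adjacent in $G^c$. Joining the two paths gives a trek of $G^c$ between $x$ and $y$, with arcs into both ends and with interior outside $P$. So $x$ and $y$ are adjacent. Write $\{x,y\}=\{p,q\}$ with $p\to q$.

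Now apply Lemma 3.2 in $G^c$ to this trek. We obtain a trek
$$p\leftarrow g\to g_1\to\cdots\to g_\ell=q \tag{7}$$
with interior outside $P$, in which every $g_j$ is a child of $p$. The head of each arc of (7) is at least $p$, and $p>c$. The head of an added arc is smaller than $c$. Hence (7) is a trek of $G$.

Since (7) has arcs into both $x$ and $y$, it can replace the part of the witness between them. The result is a witness with fewer converging connections, again a contradiction.

**(ii) ⇒ (i):** Parent sets are local, so there is no active cycle. Suppose there is an active fan, with the notation of Definition 4.2. Let $a<b$ be the two neighbours of $v$ on its trail. They are non-adjacent. At least one of them is a child of $c$, so $b>c$ and hence $c\in pa(b)\cap pa(v)$.

Follow the two halves of the trail away from $v$ and join them by $y\to c\leftarrow z$. This gives a trail between $a$ and $b$ whose only converging node is $c$. Its other interior nodes are not parents of $v$, because the trail of the fan is chordless. It is thus a witness against $pa(v)$.

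**(i) ⇒ (iii):** By Lemma 4.1(ii), it suffices to prove the last assertion of the theorem. We use induction on $|V|$, the case of ancestral $K$ being clear. Let $s$ be the pivot, $D=K\cap pa(s)$ and $u=\sigma_G(K)$.

By (ii) and Lemma 4.1, the sets $pa(s)$ and $D$ are collapsible. Condition (i) passes to induced subgraphs. By Lemma 3.1(iii) and induction, $D+u$ is collapsible in $G[pa(s)]$, and hence in $G$. By Lemma 4.2(iii), $K+u$ is collapsible.

**(iii) ⇒ (iv):** Singletons are collapsible and can be grown to $V$.

**(iv) ⇒ (ii):** Take such an ordering starting with $v$, and intersect its initial segments with the ancestral set $V_{<v}+v$. This gives a chain of collapsible sets from $\{v\}$ to $V_{<v}+v$ with one-node steps.

We claim that $D=K\cap pa(v)$ is collapsible for each $K$ in the chain. Initially $D$ is empty. It changes only when a parent $u$ of $v$ is added. At such a step $v$ is the pivot of $K$, and $D+u$ is collapsible by Lemma 4.2(iii). At the end of the chain, $D=pa(v)$. ∎

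By (ii) and (2), these conditions can be checked in polynomial time. The theorem also tells us exactly when the undirected deletion method extends to BNs.

**Corollary 4.1.** Greedy deletion, as described in Section 2, finds the smallest collapsible superset of every $S\subseteq V$ if and only if $G$ has no active cycle and no active fan.

*Proof.* Sufficiency follows from Theorem 4.1(iii). If greedy deletion succeeds for every singleton, reversing the deletions gives Theorem 4.1(iv). ∎

**Corollary 4.2.** Consider a discrete BN with positive probability tables, on a DAG with no active cycle and no active fan. The following tasks take a number of arithmetic operations polynomial in the total size of the tables:

(i) computing all margins $f_{pa(v)+v}$;

(ii) drawing an exact sample given the values on any collapsible set $K$.

*Proof.* (i) We have $f_{pa(v)+v}=f_{v|pa(v)}\,\pi_{pa(v)}$. The factor of $w$ in $\pi_{pa(v)}$ is obtained from $f_{pa(w)+w}$, so the margins can be computed in increasing order of $v$.

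(ii) Draw $u=\sigma_G(K)$ from $f_{u|K}$, replace $K$ by $K+u$, and repeat. If $K$ is ancestral, then $f_{u|K}=f_{u|pa(u)}$. Otherwise $f_{u|K}=f_{u|D+s}$ by Lemma 4.2(ii), and this is obtained from $f_{pa(s)+s}$. ∎

No bound on the treewidth is involved. For instance, any bipartite graph with all arcs directed from one side to the other satisfies the hypothesis.

## 5 Application to pair-copula Bayesian networks

Fix a total order on each parent set. An **initial set** of $v$ consists of its first $j$ parents, for some $0\le j\le|pa(v)|$. For an arc $e=(w\to v)$, let $D_e$ be the set of parents of $v$ that precede $w$.

Assign to each arc $e$ a copula $C_e$ with a positive continuous density, which may depend on $x_{D_e}$. The **PCBN** is the unique Markov distribution with uniform margins in which $C_e$ is the conditional copula of $(X_w,X_v)$ given $X_{D_e}$, for every arc $e=(w\to v)$ [3, 6].

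**Definition 5.1 (Closed set).** A set $K$ is **compatible** if $K\cap pa(v)$ is an initial set of $v$ for every $v\in K$. It is **closed** if it is compatible and collapsible. The parental orders are **admissible** if all initial sets are closed.

Compatibility means that $D_e\subseteq K$ for every arc $e$ of $G[K]$. So the margin on a closed set is the PCBN on $G[K]$ with the same copulas.

**Theorem 5.1.** The following are equivalent.

(i) The parental orders are admissible.

(ii) The closed sets form a convex geometry.

(iii) Every node is the first node of an ordering of $V$ whose initial segments are all closed.

When these conditions hold, a set is closed if and only if it is compatible and local.

*Proof.* **(i) ⇒ (ii):** Intersections of closed sets are closed, and so are ancestral sets. An ancestral set other than $V$ can be enlarged by its successor.

Let $K$ be compatible and local, with pivot $s$. Put $D=K\cap pa(s)$, and let $u$ be the first parent of $s$ outside $K$. Both $D$ and $D+u$ are initial sets of $s$, and hence are closed. By Lemma 3.1, $K+u$ is local and all neighbours of $u$ in $K$ lie in $D+s$.

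Let $d\in D$ be a child of $u$, and let $p\in K\cap pa(d)$. As $K$ is compatible, $p$ precedes $u$ among the parents of $d$. As $D+u$ is compatible, $p\in D$. Thus both statements of Lemma 4.2(i) hold, and they give
$$(K+u)\cap pa(w)=(D+u)\cap pa(w)\quad\text{for }w=u\text{ and for }w\in ch(u)\cap D. \tag{8}$$
For $w=s$ the left side is the initial set $D+u$, and for the remaining $w\in K$ it equals $K\cap pa(w)$. So $K+u$ is compatible.

It remains to show that every compatible local set $K$ is collapsible. We use downward induction on $|K|$, and may assume that $K$ is not ancestral. With $u$ as above, $K+u$ is collapsible by induction. Since $D$ and $D+u$ are collapsible, (4) gives
$$f_{K+u}=\pi_{K+u}=\pi_K\,f_{u|D+s}$$
for every Markov distribution. Integrating over $x_u$ yields $f_K=\pi_K$. This proves (ii) and the last assertion.

**(ii) ⇒ (iii):** Singletons are closed and can be grown to $V$.

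**(iii) ⇒ (i):** As in Theorem 4.1, take a chain of closed sets $K$ from $\{v\}$ to $V_{<v}+v$ with one-node steps. The sets $D=K\cap pa(v)$ run through all initial sets of $v$, starting with $\emptyset$. Suppose that $D$ is closed and a parent $u$ of $v$ is added. Then $D+u$ is collapsible by Lemma 4.2(iii). Lemma 4.2(i) gives (8), so $D+u$ is also compatible. ∎

The DAG has **no interfering v-structures** [6] if, for each node $w$, the sets $pa(w)\cap pa(c)$ with $c\in ch(w)$ are totally ordered by inclusion. The next proposition shows that admissible orders exist on exactly the class of DAGs identified in [6, Theorem 4.1].

**Proposition 5.1.** Admissible parental orders exist if and only if $G$ has no active cycle and no interfering v-structures.

*Proof.* For admissible orders, parent sets are local and compatible. This gives both conditions.

Conversely, we choose the orders for increasing $v$, so that the initial sets of $v$ are closed and include all sets $pa(v)\cap pa(c)$ with $c\in ch(v)$. Suppose this has been done for all nodes smaller than $v$.

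The set $pa(v)$ and the sets $pa(v)\cap pa(c)$ are local by Theorem 3.1, and compatible by the earlier choices. They are therefore closed, by Theorem 5.1 applied to $G[V_{<v}]$. They form a chain, which can be refined to a chain of closed sets from $\emptyset$ to $pa(v)$ with one-node steps. This refinement defines the order at $v$. ∎

The two partial derivatives of $C_e$ are called its **h-functions**. As is usual for vines, we regard them and their inverses as available. The following result is the PCBN counterpart of conditional sampling in regular vines [4].

**Corollary 5.1.** Let the parental orders be admissible and let $K$ be closed. An exact sample of $X_{V\setminus K}$ given $X_K$ can be drawn without integration, using at most $2|E|$ evaluations of h-functions and their inverses.

*Proof.* Write $F_{u|L}$ for conditional distribution functions. For $e=(w\to v)$, call $F_{w|D_e},F_{v|D_e}$ the inputs of $e$, and $F_{w|D_e+v},F_{v|D_e+w}$ its outputs. Each output is an h-function of the two inputs. The sets $D_e$ and $D_e+w$ are closed. So is $D_e+v$, because it is compatible and local.

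Let $L$ and $L+u$ be closed, with $u\notin L$. If $u$ has no neighbour in $L$, then $F_{u|L}=x_u$. Otherwise, we claim that some arc $e$ joins $u$ to a node $y\in L$ such that $D_e+y\subseteq L$ contains all neighbours of $u$ in $L$ and
$$F_{u|L}=F_{u|D_e+y}. \tag{9}$$
If $u$ has no child in $L$, take for $y$ the last node of the initial set $L\cap pa(u)$. If it has one, take its largest child in $L$ and apply Lemma 4.2 in $G[L+u]$. Compatibility of $L$ and $L+u$ then gives $L\cap pa(y)=D_e$. This proves the claim.

By the claim, each input of an arc is a coordinate or an output of an arc with a smaller conditioning set. So all outputs in $G[K]$ can be computed from $x_K$, with two evaluations per arc.

Now grow $K$ to $V$ through closed sets. At a step from $L$ to $L+u$, all outputs in $G[L]$ are known. Draw the value of $F_{u|L}$ uniformly on $(0,1)$. In (9), the input $F_{y|D_e}$ is known. One inverse h-function therefore gives $F_{u|D_e}$, and one h-function gives the other output of $e$.

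Repeat this computation with $D_e$ in place of $L$. The process visits every arc between $u$ and $L$ once and ends with the value $x_u$. Each arc of $G$ thus costs two evaluations. ∎

**Remark 5.1.** The three classes of DAGs are strictly nested. In an active fan, the neighbours of $y$ and $z$ on the trail give interfering v-structures at $c$. The fan (5) has no active cycle, so it satisfies the conditions of Theorem 3.1 but not those of Theorem 4.1. Deleting its arc $x\to v$ gives a DAG that satisfies the conditions of Theorem 4.1 but not those of Proposition 5.1.

## 6 Conclusion

Active cycles and local relationships appear in [5] as separate assumptions. We have shown that the absence of active cycles is exactly the condition under which local sets can be grown and reduced one node at a time. Excluding active fans as well gives exactly the DAGs in which the same holds for collapsible sets, and one explicit rule selects the next node in both cases.

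The second class contains all decomposable models and all DAGs that admit integration-free PCBNs. It allows exact computation of the margin of each node with its parents, and exact simulation given any collapsible set, regardless of treewidth. It would be of interest to learn such DAGs directly from data.
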